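\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{\LARGE \bf Symbolic Control From One-Step Data:\\
A Max-Flow Min-Cut Theorem Under a Volume Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstraction learned from sampled transitions is accurate on most of each cell, but feedback can drive the state into the remainder. We determine exactly what one-step statistics guarantee in closed loop, for reach-avoid specifications, initial densities that are constant on cells, and measurable dynamics that compress volume by at most a known factor. Neither continuity nor noise is required. Given the volumes of the cell-to-cell transitions, the smallest failure probability that can be guaranteed is the value of a linear program. Its solution yields a randomized memoryless controller. Its dual yields a system with the same transition volumes on which no controller does better. We derive a Probably Approximately Correct (PAC) algorithm, and a lower bound for all methods that sample the cells uniformly. For deterministic plants, the certified bound converges to the optimal failure probability as the cells shrink and the data grow. Polynomially many samples in $H$ certify safety for $H$ steps if the plant is smooth and invertible, with controllable linearizations, a robustly controlled invariant set containing the initial states, and a known Jacobian determinant.
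\end{abstract}

\section{Introduction}

Symbolic control replaces a dynamical system by a finite model, solves the control problem on that model, and transfers the controller back~\cite{tabuada}. The transfer rests on an alternating simulation relation, which asks the model to account for the successors of every concrete state.

When the dynamics can only be sampled, the usual way to cover every state is a Lipschitz constant~\cite{kazemi,survey}. This excludes discontinuous components such as lookup tables and switches. Devonport, Saoud and Arcak~\cite{dsa} proposed to dispense with regularity. They sample each cell, keep the transitions observed, and prove a PAC bound: with high confidence, the abstraction is correct on a fraction $1-\mu$ of every cell. Their refinement theorem multiplies these bounds into $(1-\mu)^H$ over $H$ steps. It is stated for a product measure, which describes a state that is redrawn inside its cell at each step. The real closed loop does not redraw its state, and the bounds cannot be chained for it, as Coppola, Peruffo and Mazo observed~\cite{coppola}. This leaves the question behind~\cite{dsa} open. What do one-step statistics guarantee about the real closed loop, and which controller obtains the best guarantee?

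We answer both questions for reach-avoid specifications and initial densities that are constant on cells. Besides measurability, we assume only a known bound on the compression of volume. Such a bound often comes from the form of the physical laws, even when the forces are unknown and discontinuous. The contribution has three parts.

First, the best guarantee is exactly the value of a linear program (Theorems~\ref{thm:refine} and~\ref{thm:exact}). The primal is a minimum cut problem and produces a controller. The dual is a maximum flow problem and produces a system with the same statistics, together with a set of initial states from which every input sequence fails.

Second, one extra linear term makes the program valid for finite data, with a sample size of the same order as in~\cite{dsa} (Theorem~\ref{thm:pac}). In the worst case over systems with given statistics, no method that samples the cells uniformly does better, up to a constant factor in the guarantee and a factor in the sample size that is polynomial in the numbers of cells and inputs (Theorem~\ref{thm:lower}).

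Third, for deterministic plants the certified bound converges to the optimal failure probability as the cells shrink and the data grow (Theorem~\ref{thm:limit}). For $H$-step safety, a sample size polynomial in $H$ suffices if the plant is smooth and invertible, has controllable linearizations and a known Jacobian determinant, and starts in a robustly controlled invariant set (Theorem~\ref{thm:rate}). The algorithm uses no smoothness or controllability constants, and the plant may be unstable.

The closest result is that of Nazeri, Soudjani and Abate~\cite{nazeri}. They obtain closed-loop PAC bounds from one-step data when the state receives independent additive noise whose density has a known bound. That mechanism is absent in the deterministic setting of~\cite{dsa}. Our assumption is different, and allows noise to be absent, degenerate or correlated in time. The approach of~\cite{coppola} treats deterministic plants, but samples whole trajectories.

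Several ingredients have precedents. Densities serve as certificates in~\cite{rantzer}, and linear programs over Ulam's matrix~\cite{ulam} are used for control in~\cite{vaidya}, where the matrix is treated as a Markov model. Bounding escape by the flux through a cut is classical for volume-preserving maps without inputs~\cite{mmp}, and so is rearranging a map according to its cell-to-cell volumes~\cite{lax}. Exponential distribution shift under state aggregation is studied for offline policy evaluation in~\cite{jia}. To our knowledge, the exact minimax value and the bounds derived from it are new.

Section~\ref{sec:2} fixes the systems, their abstractions and the statistical tool. Section~\ref{sec:3} states and proves the results. Section~\ref{sec:4} works out two examples.

\textbf{Notations:} We write $(s)_+=\max\{s,0\}$, and $\log$ is the natural logarithm. For a function $h(x,u)$ of a state and a discrete input, $\|h\|=\sum_u\int|h(x,u)|\,d\nu(x)$, and $\bar h(q,u)$ is the average of $h(\cdot,u)$ over the cell $q$. A function of cells is also read as a piecewise constant function of states.

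\section{Symbolic abstractions and transition volumes}
\label{sec:2}

\subsection{Preliminaries}

\begin{definition}
A system is a tuple $S=(X,\nu,U_d,\Delta)$. Here $X$ is a standard Borel space, $\nu$ is a finite measure on $X$ without atoms, called volume, $U_d$ is a set of $n_u$ inputs, and $\Delta:X\times U_d\to X\cup\{\top,\bot\}$ is measurable.
\end{definition}

The main case is a bounded set $X\subseteq\R^n$ with Lebesgue measure. The set $X$ consists of the safe states outside the target. A run $x_{t+1}=\Delta(x_t,u_t)$ stops at $\top$, meaning that the target is reached, or at $\bot$, meaning that safety is violated. The initial state has a probability density $\rho$ with respect to $\nu$.

A control policy $\C$ may use all past states and inputs, the current state, and private randomness. Its \emph{failure probability} $F(S,\C)$ is the probability that the run never reaches $\top$.

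Time limits are expressed with a clock. For a plant $x^+=f(x,u)$ and a safe set $K$, the \emph{$H$-step safety problem} has $X=K\times\{0,\dots,H-1\}$ and starts in layer $0$. The successor of $(x,t)$ is $\bot$ if $f(x,u)\notin K$. Otherwise it is $(f(x,u),t+1)$ for $t<H-1$, and $\top$ for $t=H-1$.

\subsection{Symbolic abstraction}

Let $X_d$ be a partition of $X$ into $n_x$ Borel cells of positive volume, with $\rho$ constant on each cell. Put $Z=X_d\cup\{\top,\bot\}$, where $\top$ and $\bot$ are also read as singletons. The \emph{transition volumes} of $S$ are
\begin{equation*}
a(q,u,q')=\nu\{x\in q:\Delta(x,u)\in q'\},\qquad q'\in Z .
\end{equation*}
Dividing by $\nu(q)$ gives the law of the successor cell of a uniform sample from $q$. Thus $a$ is all that unlimited one-step data reveal at the level of cells. A classical abstraction records only which transitions are possible.

\subsection{PAC bounds}

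We use the following standard form of the Chernoff bound, in which $p(\varphi)$ denotes an expectation.

\begin{proposition}
\label{prop:chernoff}
Let $\hat p$ be the empirical law of $M$ independent draws from a law $p$ on $Z$, and let $\gamma,\mu\in(0,1]$. With probability at least $1-2^{n_x+3}e^{-\gamma\mu M}$, all $b\ge0$ and $\varphi:Z\to[0,b]$ satisfy
\begin{equation}
\label{eq:chernoff}
\begin{aligned}
p(\varphi)&\le(1+\gamma)(\hat p(\varphi)+\mu b),\\
\hat p(\varphi)&\le(1+\gamma)p(\varphi)+\mu b .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
For $B\subseteq Z$ and $s=\pm\gamma$, the expectation of $\exp(sM\hat p(B))$ is at most $\exp(Mp(B)(e^s-1))$. By Markov's inequality,
\[
s\hat p(B)\le(e^s-1)p(B)+\gamma\mu
\]
fails with probability at most $e^{-\gamma\mu M}$. Take a union bound over $B$ and $s$. Since $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, we obtain~\eqref{eq:chernoff} for indicators, with $b=1$. Integrating over the sets $\{\varphi>\tau\}$, $0\le\tau\le b$, gives the general case.
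\end{proof}

\section{Main results}
\label{sec:3}

\subsection{Problem formulation and standing assumption}

The map $\Delta$ is unknown. From one-step samples, we seek a policy and a bound on its failure probability that is as small as possible. Every system below is required to satisfy the following condition.

\begin{assumption}
\label{ass}
There are known numbers $J(q,u)>0$ such that, for every $u\in U_d$ and Borel set $A\subseteq X$,
\begin{equation}
\label{eq:volume}
\sum_{q\in X_d}J(q,u)\,\nu\{x\in q:\Delta(x,u)\in A\}\le\nu(A).
\end{equation}
\end{assumption}

For constant $J$, this says that no input compresses volume by more than the factor $1/J$. It covers the following cases.
\begin{itemize}
\item \textbf{Sampled flows.} An injective $C^1$ map satisfies~\eqref{eq:volume} if its absolute Jacobian determinant is at least $J(q,u)$ on $q$. By Liouville's formula, a $C^1$ vector field with divergence at least $-D$, sampled with period $\tau$, gives $J=e^{-D\tau}$. The vessel in~\cite{dsa} has $J=1$.
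\item \textbf{Discontinuous forces.} A shear $(x_1,x_2)\mapsto(x_1,x_2+G(x_1,u))$ preserves volume for every measurable $G$, and so do compositions of shears.
\item \textbf{Disturbances.} Let $x^+=f(x,u,d_t)$, where $(d_t)$ is a stationary process of unknown law, independent of $x_0$, and~\eqref{eq:volume} holds for each value of $d$. Append the whole sequence $(d_t)$ to the state, shift it at each step, and use its law as a second factor of $\nu$. The cells ignore this factor. Fubini's theorem and stationarity give~\eqref{eq:volume}. One sample then consists of a uniform state and a fresh draw of $d_0$.
\item \textbf{Specifications with memory.} Adding a clock preserves~\eqref{eq:volume}. The product with a deterministic automaton that reads cells and has $k$ states satisfies it with $J/k$.
\end{itemize}
When the state is augmented, the optimality statements in Theorems~\ref{thm:exact} and~\ref{thm:lower} range over systems on the augmented space. For a clock, these include time-varying plants.

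We call a nonnegative array $a$ \emph{admissible} if, for all $u\in U_d$ and $q,q'\in X_d$,
\begin{equation}
\label{eq:adm}
\sum_{s\in Z}a(q,u,s)=\nu(q),\quad
\sum_{s\in X_d}J(s,u)a(s,u,q')\le\nu(q').
\end{equation}
The transition volumes of every system are admissible, by~\eqref{eq:volume} with $A=q'$.

\subsection{Density certificates and refinement}

\begin{definition}
\label{def:cert}
A \emph{certificate} is a pair $y,z:X_d\times U_d\to[0,\infty)$ such that, for every cell $q$,
\begin{equation}
\label{eq:balance}
\sum_u y(q,u)\ge\rho(q)+\sum_u z(q,u).
\end{equation}
Its \emph{mass} is $m(y)=\sum_{q,u}\nu(q)y(q,u)$. Its \emph{cost} for a nonnegative array $a$ is
\[
c_a(y,z)=\sum_{q,u}\sum_{q'\in Z}a(q,u,q')\,e(q,u,q'),
\]
where $e(q,u,\top)=0$, $e(q,u,\bot)=y(q,u)$, and
\[
e(q,u,q')=\big(y(q,u)-J(q,u)z(q',u)\big)_+,\quad q'\in X_d .
\]
For $\mu\ge0$, define
\begin{equation}
\label{eq:lp}
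V_\mu(a)=\min_{(y,z)}\ c_a(y,z)+\mu\,m(y).
\end{equation}
\end{definition}

With slack variables for the positive parts,~\eqref{eq:lp} is a feasible linear program with a nonnegative objective, so the minimum is attained. The definition has the following meaning.
\begin{itemize}
\item \textbf{Densities.} The number $y(q,u)$ bounds the density of visits to $q$ at which $u$ is applied. The number $z(q,u)$ bounds the density of arrivals in $q$ under $u$. Arrivals under different inputs may land on the same points, so~\eqref{eq:balance} adds them.
\item \textbf{Cost.} On a transition where the arriving density would exceed $z$, the excess is cut off and counted as a failure.
\end{itemize}

Write $Y(q)=\sum_u y(q,u)$. The memoryless policy $\C_y$ applies $u$ in the cell $q$ with probability $y(q,u)/Y(q)$. Where $Y(q)=0$, it applies a fixed input.

\begin{theorem}
\label{thm:refine}
Let $S$ satisfy Assumption~\ref{ass} and have transition volumes $a$. Every certificate satisfies $F(S,\C_y)\le c_a(y,z)$.
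\end{theorem}

\begin{proof}
We attach a mark to the run, without affecting its evolution. The run starts marked. At a transition $(q,u,q')$, a marked run keeps its mark with probability
\[
\theta(q,u,q')=1-e(q,u,q')/y(q,u),
\]
using fresh randomness. Set $\theta=0$ if $y(q,u)=0$. Then $\theta(q,u,\bot)=0$, and for $q'\in X_d$,
\begin{equation}
\label{eq:theta}
y(q,u)\theta(q,u,q')\le J(q,u)z(q',u).
\end{equation}

For $A\subseteq X$, let $\sigma_T(A)$ be the expected number of times $t\le T$ at which the run is marked and $x_t\in A$. We claim that $\sigma_T$ has density at most $Y$. For $T=0$ this follows from~\eqref{eq:balance}. Suppose it holds for $T$. Then the marked visits to $q$ up to time $T$ at which $u$ is applied have density at most $y(q,u)$. For Borel $A\subseteq q'\in X_d$, it follows that
\begin{align*}
\sigma_{T+1}(A)&\le\rho(q')\nu(A)\\
&\quad+\sum_{q,u}y(q,u)\theta(q,u,q')\,\nu\{x\in q:\Delta(x,u)\in A\}\\
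&\le\Big(\rho(q')+\sum_u z(q',u)\Big)\nu(A)\le Y(q')\nu(A).
\end{align*}
The second inequality uses~\eqref{eq:theta} and~\eqref{eq:volume}. This proves the claim.

Letting $T\to\infty$, the expected number of marked visits to $X$ is at most $m(y)<\infty$. Almost surely, therefore, the run reaches $\top$ or loses its mark. By the claim, the probability of losing the mark is at most
\[
\sum_{q,u,q'}a(q,u,q')\,y(q,u)\big(1-\theta(q,u,q')\big)=c_a(y,z).
\]
\end{proof}

The next result shows that nothing stronger follows from the transition volumes.

\begin{theorem}
\label{thm:exact}
Let $a$ be admissible. There is a system that satisfies Assumption~\ref{ass}, has transition volumes $a$, and has a set $D\subseteq X$ of initial probability $V_0(a)$ from which no input sequence reaches $\top$. Consequently
\begin{equation}
\label{eq:minimax}
\inf_{\C}\sup_S F(S,\C)=\sup_S\inf_{\C}F(S,\C)=V_0(a),
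\end{equation}
where $S$ ranges over the systems that satisfy Assumption~\ref{ass} and have transition volumes $a$.
\end{theorem}

\begin{proof}
Attach a multiplier $w(q)\ge0$ to~\eqref{eq:balance}. For $q'\in X_d$, attach a multiplier $g(q,u,q')\ge0$ to the constraint $e(q,u,q')\ge y(q,u)-J(q,u)z(q',u)$. By linear programming duality, $V_0(a)$ is the maximum of $\sum_q\rho(q)w(q)$ subject to
\begin{align}
g(q,u,q')&\le a(q,u,q'),\label{eq:d1}\\
w(q)&\le a(q,u,\bot)+\sum_{q'\in X_d}g(q,u,q'),\label{eq:d2}\\
\sum_q J(q,u)g(q,u,q')&\le w(q').\label{eq:d3}
\end{align}
Each constraint is imposed for every input $u$. Take an optimal solution, and set $g(q,u,\bot)=a(q,u,\bot)$ and $g(q,u,\top)=0$. By~\eqref{eq:d2}, we can decrease entries of $g$ until
\begin{equation}
\label{eq:tight}
\sum_{q'\in Z}g(q,u,q')=w(q)\qquad\text{for all }q,u .
\end{equation}
This preserves $0\le g\le a$ and~\eqref{eq:d3}. In particular $w(q)\le\nu(q)$. Choose a Borel set $D_q\subseteq q$ of volume $w(q)$, and let $D=\bigcup_qD_q$. Its initial probability is $V_0(a)$. In this and all later splittings, parts of volume zero are taken to be empty.

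Fix an input $u$. By~\eqref{eq:tight} and~\eqref{eq:adm}, we can split each cell $q$ into pieces indexed by $q'\in Z$:
\begin{itemize}
\item $D_q$ into \emph{inner} pieces of volumes $g(q,u,q')$;
\item $q\setminus D_q$ into \emph{outer} pieces of volumes $a(q,u,q')-g(q,u,q')$.
\end{itemize}
Map the pieces indexed by $\top$ or $\bot$ to that symbol. To each remaining piece $P\subseteq q$, with index $q'$, assign a Borel image in $q'$ of volume $J(q,u)\nu(P)$. By~\eqref{eq:d3}, the images of the inner pieces can be chosen disjoint and inside $D_{q'}$. By~\eqref{eq:adm}, the unused part of $q'$ then has room for disjoint images of the outer pieces.

Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism~\cite[Theorem 17.41]{kechris}. We may thus define $\Delta(\cdot,u)$ on each such piece as a Borel bijection onto its image that multiplies volume by $J(q,u)$.

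The resulting system has transition volumes $a$. For each $u$, the left side of~\eqref{eq:volume} is the sum of the volumes of the intersections of $A$ with disjoint images, so Assumption~\ref{ass} holds. Every input maps $D$ into $D\cup\{\bot\}$, so every policy fails with probability at least $V_0(a)$. Theorem~\ref{thm:refine}, applied to an optimal certificate, gives one policy that fails with probability at most $V_0(a)$ on every system in the class. This proves~\eqref{eq:minimax}.
\end{proof}

Thus memory, exact state measurements and even knowledge of $\Delta$ cannot improve the worst case. The bound $V_0(a)$ also loses nothing against a model-based abstraction on the same cells. A controller that wins such an abstraction from all initial cells also wins on the system just constructed, which uses only transitions of positive volume. In that case $V_0(a)=0$.

Both theorems remain true if each cell enables only a nonempty subset of the inputs. Set $y=0$ on the disabled pairs. For these pairs, drop~\eqref{eq:d2}, put $g=0$, and split the whole cell into outer pieces. With one enabled input per cell, this gives the exact worst case of a given deterministic memoryless controller.

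\subsection{PAC synthesis}

Algorithm~\ref{alg} collects the same kind of data as~\cite{dsa}, but keeps the transition counts. For a confidence parameter $\delta\in(0,1)$, let
\[
\Lambda=(n_x+3)\log2+\log\frac{n_xn_u}{\delta}.
\]

\begin{algorithm}[t]
\caption{Certified control from one-step data}
\label{alg}
\KwIn{Cells, inputs, $\rho$ and $J$; parameters $\gamma,\mu\in(0,1]$ and $\delta\in(0,1)$.}
\KwOut{A policy $\C_y$ and a bound $\hat\varepsilon$.}
Set $M=\lceil\Lambda/(\gamma\mu)\rceil$\;
\ForAll{$q\in X_d$ and $u\in U_d$}{
Evaluate $\Delta(\cdot,u)$ at $M$ independent uniform points of $q$\;
Let $\hat a(q,u,q')$ be $\nu(q)$ times the fraction of successors in $q'$\;
}
Find a certificate $(y,z)$ that attains $V_\mu(\hat a)$\;
Return $\C_y$ and $\hat\varepsilon=(1+\gamma)V_\mu(\hat a)$\;
\end{algorithm}

\begin{theorem}
\label{thm:pac}
Let $S$ satisfy Assumption~\ref{ass} and have transition volumes $a$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
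\[
F(S,\C_y)\le\hat\varepsilon\le(1+\gamma)^2V_{2\mu}(a).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:chernoff} and a union bound, with probability at least $1-\delta$ the inequalities~\eqref{eq:chernoff} hold for all $n_xn_u$ successor laws. Apply them to $\varphi=e(q,u,\cdot)$ with $b=y(q,u)$, multiply by $\nu(q)$, and sum. For every certificate,
\[
c_a\le(1+\gamma)(c_{\hat a}+\mu m),\qquad c_{\hat a}\le(1+\gamma)c_a+\mu m .
\]
The first inequality and Theorem~\ref{thm:refine} give $F(S,\C_y)\le\hat\varepsilon$. The second gives $V_\mu(\hat a)\le(1+\gamma)V_{2\mu}(a)$.
\end{proof}

The event in this proof concerns only the data. Declaring cells to be targets or obstacles, or adding a clock or an automaton, merely merges and relabels outcomes, which preserves~\eqref{eq:chernoff}. One data set for the plant therefore serves all these specifications, all horizons and all cellwise constant initial densities at once. The sample size depends only on the numbers of plant cells and inputs and on $\gamma,\mu,\delta$.

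We next show that the term $\mu\,m(y)$ is needed. An \emph{$N$-sample procedure} chooses at most $N$ pairs $(q,u)$, possibly adaptively. For each pair it observes a fresh uniform point $x\in q$ and the exact successor $\Delta(x,u)$. It returns a policy $\C$ and a number $\hat\varepsilon$. We call it \emph{valid} if $F(S,\C)\le\hat\varepsilon$ with probability at least $1-\delta$, for every $S$ satisfying Assumption~\ref{ass}.

\begin{theorem}
\label{thm:lower}
Let $a$ be admissible and $\mu\in(0,1)$. There is a system satisfying Assumption~\ref{ass}, with transition volumes $a$, on which every valid $N$-sample procedure obeys
\[
\mathbb P\big(\hat\varepsilon<(1-\mu)V_\mu(a)\big)\le\delta+\mu N .
\]
If the procedure uses only the cells of its observations, this holds on every system with transition volumes $a$.
\end{theorem}

\begin{proof}
Let $a^\mu$ be the array $(1-\mu)a$ with $\mu\nu(q)$ added to each entry $(q,u,\bot)$. It is admissible. Since $c_{a^\mu}=(1-\mu)c_a+\mu m$, we have $V_0(a^\mu)\ge(1-\mu)V_\mu(a)$. Let $S_1$ be the system constructed for $a^\mu$ in Theorem~\ref{thm:exact}.

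For each $(q,u)$, choose a set $E_{q,u}\subseteq q$ of volume $\mu\nu(q)$ that $S_1$ maps to $\bot$. Split it into pieces of volumes $\mu a(q,u,q')$, and redirect each piece to $q'$ as in that construction. For a fixed input, the existing images in a cell $q'$ have volume $(1-\mu)\sum_qJ(q,u)a(q,u,q')$. By~\eqref{eq:adm}, the new images fit beside them. The resulting system $S_0$ satisfies Assumption~\ref{ass} and has transition volumes $a$.

Run the procedure on $S_0$ and $S_1$ with the same randomness. The runs agree unless a sample for some pair $(q,u)$ falls in $E_{q,u}$, which has probability at most $\mu N$. On $S_1$, every output with $\hat\varepsilon<V_0(a^\mu)$ is incorrect, so such outputs have probability at most $\delta$. This proves the bound for $S_0$. The last assertion holds because the law of the observed cells depends only on $a$.
\end{proof}

To compare the two theorems, suppose a valid $N$-sample procedure returns $\hat\varepsilon\le\varepsilon$ with probability above $\frac12+\delta$ on every system with transition volumes $a$. Theorem~\ref{thm:lower} with $\mu=1/(2N)$ gives $V_{1/(2N)}(a)\le2\varepsilon$. Algorithm~\ref{alg}, with $\gamma=1$ and $\mu=1/(4N)$, then certifies $8\varepsilon$ from $n_xn_u\lceil4N\Lambda\rceil$ samples.

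The proof also shows that Assumption~\ref{ass} cannot simply be removed. For any $\mu>0$ and sufficiently small $J$, the choice $g=a^\mu$ and $w(q)=\min_u(\nu(q)-a^\mu(q,u,\top))>0$ satisfies~\eqref{eq:d1}--\eqref{eq:d3} for $a^\mu$. Hence $V_0(a^\mu)=1$ whenever no initial cell has a one-step transition to $\top$.

\subsection{Refining the discretization}

To bound $V_\mu(a)$ on fine partitions, we average certificates that depend on the exact state.

\begin{lemma}
\label{lem:avg}
Let $S$ satisfy Assumption~\ref{ass}. Let $y,z:X\times U_d\to[0,\infty)$ be integrable, with $\sum_uy\ge\rho+\sum_uz$ pointwise. For $x\in q$ and $x'=\Delta(x,u)$, let $e(x,u)$ equal $0$ if $x'=\top$, $y(x,u)$ if $x'=\bot$, and $(y(x,u)-J(q,u)z(x',u))_+$ otherwise. Then
\[
V_\mu(a)\le\|e\|+\|y-\bar y\|+\|z-\bar z\|+\mu\|y\| .
\]
\end{lemma}

\begin{proof}
The pair $(\bar y,\bar z)$ is a certificate of mass $\|y\|$. Its cost is $\|e'\|$, where $e'$ is formed like $e$ from $(\bar y,\bar z)$. Pointwise,
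\[
e'(x,u)\le e(x,u)+|y-\bar y|(x,u)+J(q,u)|z-\bar z|(x',u),
\]
with the last term present only if $x'\in X$. Inequality~\eqref{eq:volume} extends from indicators to nonnegative functions, so this term has total integral at most $\|z-\bar z\|$.
\end{proof}

Let $F^*$ be the probability that no sequence of inputs from $U_d$ steers $x_0$ to $\top$. No policy has a smaller failure probability.

\begin{theorem}
\label{thm:limit}
Let $X\subseteq\R^n$ be bounded, let $\nu$ be Lebesgue measure, and let Assumption~\ref{ass} hold with a constant $J$. Run Algorithm~\ref{alg} on a sequence of partitions, with $\rho$ constant on their cells. Suppose the largest cell diameter and the parameters $\gamma_k,\mu_k$ tend to zero, and $\sum_k\delta_k\le\delta$. With probability at least $1-\delta$, all the bounds $\hat\varepsilon_k$ are correct and $\hat\varepsilon_k\to F^*$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, Theorem~\ref{thm:pac} holds for all $k$. In particular $\hat\varepsilon_k\ge F^*$.

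Let $r(x)\in\{1,2,\dots,\infty\}$ be the least number of steps in which $x$ can be steered to $\top$. Let $u(x)$ be the first input, in a fixed order, that begins such a shortest sequence, or a fixed input if $r(x)=\infty$. Both functions are measurable.

Fix an integer $L$. Put $B_{L+1}=0$ and $B_j=\max\rho+n_uB_{j+1}/J$ for $j=L,\dots,1$. Let $y(x,u)=0$ for $u\ne u(x)$. If $r(x)\le L$, let
\[
y(x,u(x))=B_{r(x)},\qquad z(x,u)=B_{r(x)+1}/J\ \text{ for all }u .
\]
Otherwise, let $y(x,u(x))=\rho(x)$ and $z(x,\cdot)=0$.

These bounded functions satisfy the hypothesis of Lemma~\ref{lem:avg}. Where $r(x)\le L$ we have $e=0$, because $u(x)$ reaches $\top$ or lowers $r$ by exactly one. Hence $\|e\|\le\mathbb P(r(x_0)>L)$.

The functions $y,z$ do not depend on the partition. Their cell averages converge to them in $L^1$, since averaging is a contraction and uniformly continuous functions are dense. Lemma~\ref{lem:avg} and Theorem~\ref{thm:pac} now give $\limsup_k\hat\varepsilon_k\le\mathbb P(r(x_0)>L)$. Let $L\to\infty$.
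\end{proof}

The mass in this proof can grow exponentially with the number of steps. For controllable smooth plants, randomization keeps it linear.

\begin{theorem}
\label{thm:rate}
Let $f:\R^n\times\R^p\to\R^n$ be smooth, with every $f(\cdot,u)$ a diffeomorphism of $\R^n$. Let $K\subseteq\R^n$ and $U\subseteq\R^p$ be compact boxes. Assume the following.
\begin{itemize}
\item[(i)] For some $\ell$, the derivative of the state $x_\ell$ with respect to $(u_0,\dots,u_{\ell-1})$ has rank $n$, for all $x_0\in K$ and all inputs in $U$.
\item[(ii)] There is a compact $W\subseteq\operatorname{int}K$ such that every $x\in W$ has an input $u\in\operatorname{int}U$ with $f(x,u)\in\operatorname{int}W$.
\item[(iii)] The initial density is bounded by a fixed smooth function $\rho_0\ge0$ supported in $W$.
\end{itemize}
Divide $K$ and $U$ into boxes of diameter at most $\eta\le1$, and form $U_d$ from one point of each input box. Suppose $J(q,u)=\inf_{x\in q}|\det\partial_xf(x,u)|$ is known. Then the $H$-step safety problem satisfies
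\[
V_\mu(a)\le CH(\eta+\mu),
\]
where $C$ does not depend on $H$, $\eta$ or $\mu$. For $\varepsilon\in(0,1)$ and suitable parameters, Algorithm~\ref{alg} thus certifies failure probability at most $\varepsilon$, with probability at least $1-\delta$, from
\[
O\big((H/\varepsilon)^{2n+p+1}\log(2/\delta)\big)
\]
evaluations of $f$. The implied constant depends on the plant and on the data in (i)--(iii).
\end{theorem}

\begin{proof}
By (ii) and compactness, $W$ is covered by finitely many open sets $O_i\subseteq K$, each with a nonempty open set $U_i\subseteq U$ such that $f(O_i\times U_i)\subseteq W$. Choose smooth $\chi_i\ge0$, compactly supported in $O_i$, with $\sum_i\chi_i=1$ on $W$. Choose smooth probability densities $\psi_i$, compactly supported in $U_i$. Put $\pi(x,u)=\sum_i\chi_i(x)\psi_i(u)$, and define recursively
\begin{align*}
y_t(x,u)&=\rho_t(x)\pi(x,u),\\
z_t(f(x,u),u)&=y_t(x,u)/|\det\partial_xf(x,u)|,\\
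\rho_{t+1}(x)&=\textstyle\int z_t(x,u)\,du .
\end{align*}
The map $(x,u)\mapsto(f(x,u),u)$ is a diffeomorphism, so these functions are smooth. By induction, $\rho_t$ is supported in $W$, $\int y_t\,du=\rho_t$, and $\int\rho_t=\int\rho_0$.

We claim that $\rho_t,y_t,z_t$ are bounded and Lipschitz, uniformly in $t$. The product $\prod_{i<\ell}\pi(x_i,u_i)$ is a smooth function of $(x_0,u_0,\dots,u_{\ell-1})$, with compact support in $K\times U^\ell$. By (i), the map from these variables to $(x_0,x_\ell)$ is a submersion near that support. In local coordinates a submersion is a projection. A partition of unity and integration along the fibres therefore show that the image measure has a smooth, compactly supported density $\kappa$. We have
\[
\rho_{t+\ell}(x')=\int\kappa(x,x')\rho_t(x)\,dx .
\]
Since $\int\rho_t$ is constant, this bounds $\rho_t$ and its gradient for all $t\ge\ell$. Only finitely many times remain. The bounds for $y_t$ and $z_t$ follow from their definitions.

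Let $\omega_u$ be the volume of the input box of $u\in U_d$, and fix $u^\circ\in U_d$. On layer $t$ set
\[
y=\omega_uy_t+C_1\eta\,1\{u=u^\circ\},\qquad z=\omega_uz_{t-1},
\]
with $z_{-1}=0$. By the claim, the Riemann sums $\sum_u\omega_uy_t$ and, for $t\ge1$, $\sum_u\omega_uz_{t-1}$ are within $O(\eta)$ of $\rho_t$. By this and (iii), the hypothesis of Lemma~\ref{lem:avg} holds for a sufficiently large constant $C_1$.

Where $y_t>0$, the successor lies in $W$. Hence
\[
e\le C_1\eta\,1\{u=u^\circ\}+\omega_uy_t\Big(1-\frac{J(q,u)}{|\det\partial_xf|}\Big),
\]
and the last bracket is $O(\eta)$. Each layer thus contributes $O(\eta)$ to $\|e\|$. By the claim, it also contributes $O(\eta)$ to $\|y-\bar y\|$ and $\|z-\bar z\|$, and $O(1)$ to $\|y\|$. Lemma~\ref{lem:avg} gives the bound on $V_\mu(a)$.

Finally, take uniform grids, $\gamma=1$, and $\eta=\mu$ equal to a small multiple of $\varepsilon/H$. The plant has $O(\eta^{-n})$ cells and $O(\eta^{-p})$ inputs, and its samples serve all layers. Theorem~\ref{thm:pac} gives the stated count.
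\end{proof}

The constant $C$ need not be known. One can halve $\eta$, $\mu$ and the confidence parameter until the returned bound is small enough. The correctness of that bound depends only on Assumption~\ref{ass}.

\section{Examples}
\label{sec:4}

\subsection{Amplification of the one-step error}

Consider $H\ge2$ layers of volume one, each split into $k\ge2$ equal cells, with $k$ inputs and $J=1$. The initial state is uniform on layer $0$. Input $i$ is fatal in the $i$th cell of each layer: it sends the whole cell to $\bot$. Every other pair sends a fraction $\mu$ of its cell to $\bot$ and spreads the rest evenly over the next layer, or sends it to $\top$ from the last layer. These volumes are admissible.

The abstraction that omits the leaks has accuracy parameter $\mu$ in the sense of~\cite{dsa}, and any controller that avoids fatal inputs wins it. With $\lambda=k/(k-1)$, the true guarantee is
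\[
V_0(a)=\min\Big\{1,\ \mu\sum_{t<H}\lambda^t\Big\}.
\]
For the upper bound, take $y=\lambda^t/(k-1)$ on the nonfatal pairs of layer $t$, and give $z$ the same value on layer $t+1$. For the lower bound, let $W_H=0$ and $W_t=\min\{1,\mu+\lambda W_{t+1}\}$. Then~\eqref{eq:d1}--\eqref{eq:d3} hold with $w=W_t/k$ on layer $t$ and
\[
g=\min\Big\{\frac{W_{t+1}}{k(k-1)},\frac{1-\mu}{k^2}\Big\}
\]
on its nonfatal transitions to the next layer.

For $k=2$ and $\mu=1/(2^H-1)$, we obtain $V_0(a)=1$. Some system with these volumes defeats every controller, although it never compresses volume and $(1-\mu)^H$ tends to one as $H$ grows.

For $k=H+1$, we obtain $V_0(a)\le2H\mu$, and randomization matters. Take a deterministic memoryless controller on the cells that avoids fatal inputs, and enable only its inputs. In each layer, choose two cells in which it applies different inputs. Put $w=w_t$ on these cells and $g=g_t$ on the transitions between the chosen cells of consecutive layers, where $w_H=0$ and
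\[
g_t=\min\{w_{t+1},(1-\mu)/k^2\},\qquad w_t=\mu/k+2g_t .
\]
With all other entries zero, this is dual feasible, and $w_0\ge\min\{(2^H-1)\mu/k,\,2(1-\mu)/k^2\}$. For $\mu=2^{-H}$, every such controller therefore fails on some system with probability at least $(H+1)^{-2}$. The optimal randomized controller fails with probability at most $2H\,2^{-H}$ on all of them.

\subsection{A discontinuous force}

Let $x_1,x_2$ be consecutive positions of a unit mass, with
\[
f(x,u)=\big(x_2,\ 2x_2-x_1+G(x_2)+u\big).
\]
The force $G$ is unknown and measurable, with $|G|\le1$. Each $f(\cdot,u)$ preserves area, so $J=1$. The task is to stay in $K=[-1,1]^2$ for $H$ steps, from a uniform state in $[-\frac12,\frac12]^2$. Use square cells of side $\eta$, where $1/(2\eta)$ is an integer, and $U_d=\eta\mathbb Z\cap[-5,5]$.

Let $\phi(s)=(1-|s|)_+$, so that $\sum_u\eta\,\phi(s+u)=1$ for $|s|\le4$. On each layer put
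\begin{align*}
y&=4\eta\,\phi(x_1)\phi(x_2)\,\phi(2x_2-x_1+G(x_2)+u),\\
z&=4\eta\,\phi(x_1)\phi(x_2)\,\phi(2x_1-x_2+G(x_1)+u),
\end{align*}
except that $z=0$ on layer $0$. Both expressions sum over $u$ to $4\phi(x_1)\phi(x_2)$, which dominates the initial density. Also $z(f(x,u),u)=y(x,u)$, and $y$ vanishes when $f(x,u)\notin K$. Lemma~\ref{lem:avg} applies with $e=0$. Since $\phi$ is Lipschitz,
\[
V_\mu(a)\le4H\mu+CH\Big(\eta+\int_{-1}^1|G-\bar G|\Big),
\]
where $C$ is an absolute constant and $\bar G$ averages $G$ over the grid intervals. If $G$ has bounded variation, as a finite lookup table does, the integral is $O(\eta)$. The sample size is then polynomial in $H$, although the plant need not be continuous.

\section{Conclusion}

Under a known bound on the compression of volume, the closed-loop content of one-step statistics for reach-avoid control is the value of a linear program. The same program gives a PAC synthesis method, a lower bound for methods that sample the cells uniformly, and convergence to the optimum for deterministic measurable plants.

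Several questions remain. The upper and lower sample bounds differ by a factor of order $n_xn_u\Lambda$, and the lower bound does not apply to methods that simulate the closed loop for each new specification. For time-bounded tasks, the exact value is a worst case over time-varying plants, and time invariance may permit a smaller one. Disturbances chosen by an adversary that observes the state are not covered.

\begin{thebibliography}{99}
\bibitem{tabuada} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{kazemi} M.~Kazemi, R.~Majumdar, M.~Salamati, S.~Soudjani, and B.~Wooding, ``Data-driven abstraction-based control synthesis,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~52, 2024.
\bibitem{survey} B.~Samari, A.~Abate, A.~Girard, M.~Zamani, A.~Nejati, and A.~Lavaei, ``Data-driven formal methods for complex dynamical systems: A survey,'' arXiv:2607.27908, 2026.
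\bibitem{dsa} A.~Devonport, A.~Saoud, and M.~Arcak, ``Symbolic abstractions from data: A PAC learning approach,'' in \emph{IEEE Conference on Decision and Control}, 2021. arXiv:2104.13901.
\bibitem{coppola} R.~Coppola, A.~Peruffo, and M.~Mazo~Jr., ``Data-driven abstractions for control systems via random exploration,'' arXiv:2402.10668, 2024.
\bibitem{nazeri} M.~Nazeri, S.~Soudjani, and A.~Abate, ``Data-driven reachability with closed-loop PAC guarantees,'' arXiv:2612.35190, 2026.
\bibitem{rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems \& Control Letters}, vol.~42, 2001.
\bibitem{ulam} S.~M. Ulam, \emph{A Collection of Mathematical Problems}. Interscience, 1960.
\bibitem{vaidya} U.~Vaidya, P.~G. Mehta, and U.~V. Shanbhag, ``Nonlinear stabilization via control Lyapunov measure,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, 2010.
\bibitem{mmp} R.~S. MacKay, J.~D. Meiss, and I.~C. Percival, ``Transport in Hamiltonian systems,'' \emph{Physica D}, vol.~13, 1984.
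\bibitem{lax} P.~D. Lax, ``Approximation of measure preserving transformations,'' \emph{Communications on Pure and Applied Mathematics}, vol.~24, 1971.
\bibitem{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei, ``Offline reinforcement learning: Role of state aggregation and trajectory data,'' in \emph{Conference on Learning Theory}, 2024.
\bibitem{kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\end{thebibliography}

\end{document}
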